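\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\parindent0mm \parskip0.3cm

{\LARGE\bf On the limits of translating Bayesian log-linear model selection to logistic regression\par}

\vspace{0.4cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} A log-linear model for a contingency table implies a logistic regression for each of its binary factors. Papathomas (2018) showed that, under $g$-priors and for one sufficiently large model, the two Bayesian analyses agree in large samples, and cautioned that model selection may not translate. We ask whether any choice of priors makes it translate. The table has fixed size and positive cell probabilities. The priors are arbitrary proper distributions that depend on the data only through the sample size $N$. For one outcome, we construct a consistent log-linear analysis that asymptotically reproduces the logistic model probabilities. For two outcomes and at least three factors, this is impossible. Whenever the analyses select consistently, there are data sets on which the posterior probability of the same association tends to one in one framework and to zero in the other. We then compare the posteriors of the coefficients. Their agreement is compatible with root-$N$ consistency and with selecting the true hierarchical model, on a set of positive measure in that model, if and only if the model contains the joint interaction of all factors that interact with the outcome. Finally, at a generic table of binary factors, root-$N$ consistency and agreement for every outcome force each limiting posterior of the margins to be Normal, with covariance proportional to the inverse Fisher information, as under a $g$-prior.

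\section{Introduction}

Let $N$ subjects be cross-classified by a set $\cP$ of $P$ categorical factors, each with at least two levels, labelled $0,1,\dots$. Write $I$ for the set of cells, $n=(n_i)$ for the counts, and $p=(p_i)$ for the cell probabilities, which are positive throughout. The likelihood is $p^n=\prod_i p_i^{n_i}$. Under corner point constraints,
\[
\log p_i=\sum_{A\subseteq\cP}\lambda^A_{i_A},
\]
and the sets $A$ are called terms. If $Y$ is a binary factor, the parameters of the terms that contain $Y$ are the coefficients $\beta^Y$ of the saturated logistic regression of $Y$ on the other factors (Agresti 2002). One log-linear analysis therefore yields a posterior distribution for the regression of every binary factor. An investigator would like to know whether these are the answers that the regressions themselves would have given.

Papathomas (2018) studied a single log-linear model that contains every interaction between the factors other than $Y$. He proved that its $g$-prior implies the logistic $g$-prior, and derived a large-sample agreement between the posteriors. Jing and Papathomas (2020) gave the likelihood counterparts. In practice, however, the log-linear model is chosen from the data, and it seldom has this form. The Discussion of Papathomas (2018) reports a log-linear model with posterior probability $0.98$ whose logistic regression, fitted directly, has probability $0.59$. It points out that the two model spaces are not in bijection, and that such probabilities depend on the model prior. This leaves open whether better matched priors would remove the discrepancy.

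Earlier work on matching priors concerns exact equality of posteriors, which holds when the conditional distribution of the outcome and the distribution of the covariates are independent a priori (Dawid and Lauritzen 1993). Seaman and Richardson (2004) and Byrne and Dawid (2014) give priors under which prospective and retrospective analyses coincide. Geiger and Heckerman (1997) characterize the Dirichlet distribution by global and local parameter independence. Rusakov and Geiger (2001) find the densities allowed by global independence alone, and Massam and Weso{\l}owski (2016) keep both assumptions but dispense with a density. These characterizations need exact independence, so they do not cover priors for which agreement is only asymptotic. For maximum likelihood, the relevant condition on the model is collapsibility (Asmussen and Edwards 1983).

This paper makes three contributions. First, we settle whether model probabilities can be translated when all hierarchical models are entertained. Theorem 1 shows that, for two outcomes, any consistent Bayesian analyses reach opposite conclusions on some data sets. No density, smoothness or rate assumption is made. Theorem 2 shows that one outcome can be accommodated. Second, Theorem 3 shows that collapsibility is necessary as well as sufficient for translating the posterior of the coefficients, among all root-$N$ consistent analyses that select the true model. Third, Theorem 4 gives a local converse to the $g$-prior correspondence for binary factors. At a generic table, a root-$N$ consistent analysis that corresponds to every logistic regression has the posterior structure of a $g$-prior on the margins.

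Section 2 describes the priors and defines agreement. The results are stated in Section 3, illustrated in Section 4 and discussed in Section 5. Complete proofs are in the Appendix.

\section{Priors, consistency and correspondence}

\underline{Models:} A hierarchical model $\Delta$ is a collection of terms that is closed under taking subsets and includes all main effects. Let $L_\Delta$ be the linear span of the functions of $i_A$, $A\in\Delta$, and let $\cM_\Delta=\{p:\log p\in L_\Delta\}$. Measure on $\cM_\Delta$ means Lebesgue measure on its free parameters. The interaction graph of $\Delta$ joins two factors when they form a term, and $\partial Y$ is the set of neighbours of $Y$. The model is {\it collapsible over} $Y$ if $\partial Y\in\Delta$. The models of Papathomas (2018) are collapsible, because they contain the term $\cP\setminus\{Y\}$.

\underline{Analyses:} A {\it log-linear analysis} is a sequence $\Pi_N$ of probability distributions on positive tables, updated by the likelihood $p^n$. A {\it logistic analysis} for $Y$ is a sequence of probability distributions for $\beta^Y$, updated by the conditional likelihood of $Y$ given the other factors. Model uncertainty is represented by prior mass on sets where some coefficients vanish. No relation between the log-linear and logistic priors is assumed.

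This covers Poisson sampling, conditionally on the total $N$. If the cell means are $\mu p_i$, the Poisson likelihood is proportional to $e^{-\mu}\mu^Np^n$, and integrating out $\mu$ leaves a prior for $p$ that depends on $N$. It also covers the $g$-priors and mixtures of $g$-priors in Papathomas (2018), where each number of trials is replaced by the average. We do exclude logistic priors that depend on the covariate counts. Some such restriction is needed, since the conditional distribution of $\beta^Y$ given those counts, used as a prior, reproduces the log-linear posterior trivially.

\underline{Presence of a factor:} A factor $X$ is {\it present for} $Y$ if some term containing both has a non-zero coefficient. Equivalently, $X$ and $Y$ are not conditionally independent given the other factors. Let $\pi^{ll}_Y(n)$ and $\pi^{lt}_Y(n)$ be the posterior probabilities of this event under the log-linear and logistic analyses. An analysis is {\it consistent} for the event at a table $p_0$ if, under sampling from $p_0$, its posterior probability converges in probability to one when the event is true, and to zero when it is false.

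\underline{Coefficients:} Fix the true table $p_0$. Let $H$ be the space of functions on $I$ with mean zero under $p_0$, with inner product $\ip{h}{k}=\sum_ip_{0i}h_ik_i$. We identify $H$ with the functions modulo constants. Standardize the parameter and the data as
\[
h=\sqrt N\,\log(p/p_0)\ \ (\mbox{modulo constants}),\qquad \xi=\sqrt N\Big(\frac{n}{Np_0}-1\Big).
\]
The Fisher information for $h$ at zero is the identity, and $\xi$ is asymptotically standard Normal on $H$. We use three properties of a log-linear analysis at $p_0$.
\begin{itemize}
\item It is {\it root-$N$ consistent} if $\lim_{R\to\infty}\limsup_N\E\,\Pi_N(\|h\|>R\mid n)=0$.
\item It {\it selects} $\Delta$ if $\Pi_N(\cM_\Delta\mid n)\to1$ in probability.
\item It {\it corresponds at} $Y$ if, for some logistic analysis, the bounded Lipschitz distance between the two posterior laws of $\sqrt N(\beta^Y-\beta^Y_0)$ tends to zero in probability.
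\end{itemize}
The last property is weaker than agreement in total variation.

\section{Limits of the correspondence}

Let $Y$ and $Z$ be binary factors, let $X$ be a third factor, and let $W$ collect the remaining factors, if any.

{\bf Theorem 1:} Let $p_0$ be a positive table under which, given $W$, the factor $X$ is independent of $(Y,Z)$, while $Y$ and $Z$ are not independent. Consider any log-linear analysis and any logistic analyses for $Y$ and $Z$. Assume that
\begin{enumerate}
\item[(i)] each logistic analysis is consistent for the presence of $X$ at every table in a neighbourhood of $p_0$;
\item[(ii)] the log-linear analysis is consistent at $p_0$ for the presence of $X$ for $Y$, and for $Z$.
\end{enumerate}
Fix $\eta>0$ and $R<\infty$, and sample $n$ from $p_0$. With probability tending to one, there are an outcome $V\in\{Y,Z\}$ and a table of counts $n'$, with the same $XW$ and $YZW$ margins as $n$ and with $|n'-n|\le\eta N$, such that
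\[
\big|\pi^{ll}_V(n')-\pi^{lt}_V(n')\big|>1-\eta .
\]
The same inequality holds at every table of counts with these margins that lies within $R\sqrt N$ of $n'$.

{\it Proof:} With the two margins fixed, the relevant posterior odds are log-convex functions of the counts. Consistency then forces each logistic analysis to apply a threshold to a partial association of $X$. The log-linear odds for adding only one association depend instead on a marginal association. The Appendix shows that these thresholds cannot be aligned.

Thus, exchanging the values of $X$ among a vanishing fraction of the subjects makes one framework almost certain that an association is present, and the other almost certain that it is absent.

{\bf Corollary 1:} Suppose that $P\ge3$, that $Y$ and $Z$ are binary, and that all three analyses are consistent for the presence of $X$ at every positive table. Then there is a compact set $\mathcal K$ of positive tables such that
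\[
\max_{V\in\{Y,Z\}}\ \max_{n/N\in\mathcal K}\big|\pi^{ll}_V(n)-\pi^{lt}_V(n)\big|\longrightarrow1 .
\]
This follows by taking $\mathcal K$ to be a small closed ball around any $p_0$ as in Theorem 1. The next result shows that the second outcome is essential.

{\bf Theorem 2:} Let $Y$ be binary. Give the hierarchical logistic regressions for $Y$ equal prior probabilities and fixed non-singular Normal priors, for instance unit information $g$-priors. There is a log-linear analysis with both of the following properties.
\begin{enumerate}
\item[(a)] At every positive table $p_0$, the posterior probability that the smallest hierarchical model containing $p$ equals the smallest one containing $p_0$ tends to one in probability.
\item[(b)] Its posterior probability for each logistic model for $Y$ differs by $o(1)$ from that of the direct logistic analysis, uniformly for $n/N$ in any compact set of positive tables.
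\end{enumerate}

{\it Proof:} We start from a prior under which agreement is exact. For each log-linear model we add prior mass on a set of tables defined through its fitted coefficients. The sets are chosen so that the evidence for all competing logistic models is multiplied by the same factor. The details are in the Appendix.

We now turn from model probabilities to the posterior of the coefficients. Here the obstruction appears at fixed tables, and already for one outcome.

{\bf Theorem 3:} Let $\Delta$ be a hierarchical model and let $Y$ be binary.
\begin{enumerate}
\item[(a)] Suppose that $\partial Y\in\Delta$. Take a fixed prior that mixes continuous positive densities on some hierarchical models, with positive weight on $\Delta$. At almost every table of $\cM_\Delta$, the analysis is root-$N$ consistent, selects $\Delta$, and corresponds at $Y$.
\item[(b)] Suppose that $\partial Y\notin\Delta$. For every log-linear analysis, the tables of $\cM_\Delta$ at which these three properties all hold form a null set.
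\item[(c)] Suppose that $\partial Y\notin\Delta$, and that $Z\in\partial Y$ is binary. Let $\Theta\subset\cM_\Delta$ be measurable, with finite measure. If a log-linear analysis is root-$N$ consistent and corresponds at both $Y$ and $Z$ at every table of $\Theta$, then
\[
\int_\Theta \E_{p_0}\,\Pi_N(\cM_\Delta\mid n)\,dp_0\longrightarrow0 .
\]
\end{enumerate}

{\it Proof:} Part (a) follows from the Bernstein--von Mises theorem. For the other parts, we show that every limit of the posterior makes the regression of a corresponding outcome independent of the covariate distribution. In (b), this forces collapsibility. In (c), the two independence statements force a Normal component transverse to the model. See the Appendix.

Part (c) says more than that selection is inconsistent. The price of agreeing with the two regressions is that the true model loses all of its posterior probability.

For the last result, let all $P\ge2$ factors be binary. Let $H_m\subset H$ be spanned by the functions that depend on at most $P-1$ factors. Write $h_m$ and $\xi_m$ for the orthogonal projections of $h$ and $\xi$ on $H_m$. To first order, $h_m$ is a linear reparametrization of the $(P-1)$-way margins of $\sqrt N(p-p_0)$. For $A\subseteq\cP$, define
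\[
t_A(i)=(-1)^{\sum_{V\in A}i_V}\big/\,p_0(i_A),
\]
where $p_0(i_A)$ is a marginal probability. Join two non-empty proper subsets $A,B$ of $\cP$ when $\ip{t_A}{t_B}\ne0$, and call $p_0$ {\it irreducible} if the resulting graph is connected. For $P=2$ this means that the odds ratio is not one.

{\bf Theorem 4:} Let all $P\geq 2$ factors be binary.
\begin{enumerate}
\item[(a)] Almost every table of a hierarchical model with a connected interaction graph is irreducible.
\item[(b)] Suppose that, at an irreducible $p_0$, a log-linear analysis is root-$N$ consistent and corresponds at every factor. Then every subsequence of sample sizes has a further subsequence, and there are $c\ge0$ and $b\in H_m$, such that the posterior law of $h_m$ converges weakly to
\[
N(b+c\,\xi_m,\ c\,\mathrm{Id})
\]
whenever the standardized data converge to $\xi$ along that subsequence.
\end{enumerate}

{\it Proof:} The limiting posterior covariance commutes with the conditional expectation associated with each regression. Irreducibility makes it a multiple of the identity on $H_m$. The Appendix gives the argument.

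For $0<c<1$, this is the posterior that results from $\xi_m\sim N(h_m,\mathrm{Id})$ and a Normal prior whose covariance is $g=c/(1-c)$ times the inverse Fisher information at $p_0$. The values $c=0$ and $c=1$ are the limits $g\to0$ and $g\to\infty$, and $c>1$ is the same formula with a negative prior precision. Every $c\in(0,1]$ occurs. Indeed, a Dirichlet prior makes each conditional distribution independent of the complementary margin, so it corresponds at every factor, and the parameters $1+Np_{0i}/g$ give $c=g/(1+g)$.

\section{Illustrations}

\subsection{Three factors with unit information priors}

For standard priors the data sets of Theorem 1 can be located explicitly. Code three binary factors as $\pm1$, fix $0<\rho<1$, and sample from
\[
p(x,y,z)=\frac{1+\rho yz}{8}\Big\{1+x\,(sy+tz)\sqrt{\frac{\log N}{N}}\Big\}.
\]
Use unit information priors and fixed positive model probabilities. Twice a log Bayes factor is then the likelihood ratio statistic, less $\log N$ for each additional parameter, up to a term that is bounded in probability (Schwarz 1978; Haughton 1988). The likelihood ratio statistics are, to leading order, squared projections of $x(sy+tz)\sqrt{\log N}$, and $\ip{xy}{xz}=\rho$. This gives Table 1.

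\begin{center}
\begin{minipage}{0.95\textwidth}
{\small {\bf Table 1:} Limits in probability of $2\log(\mbox{Bayes factor})/\log N$. Log-linear models are compared with $X+YZ$. Each regression is compared with the one that omits $X$. The numerical columns use $\rho=0.8$.}

\vspace{0.2cm}
\centering
\begin{tabular}{llrr}
\hline
Model & Limit & $(s,t)=(1.5,0)$ & $(s,t)=(2,-2)$\\
\hline
$XY+YZ$ & $(s+\rho t)^2-1$ & $1.25$ & $-0.84$\\
$XZ+YZ$ & $(t+\rho s)^2-1$ & $0.44$ & $-0.84$\\
$XY+XZ+YZ$ & $s^2+2\rho st+t^2-2$ & $0.25$ & $-0.40$\\
$XYZ$ & $s^2+2\rho st+t^2-3$ & $-0.75$ & $-1.40$\\
\hline
$Y$ on $Z+X$ & $(1-\rho^2)s^2-1$ & $-0.19$ & $0.44$\\
$Z$ on $Y+X$ & $(1-\rho^2)t^2-1$ & $-1.00$ & $0.44$\\
\hline
\end{tabular}
\end{minipage}
\end{center}

In the first case the log-linear analysis includes $XY$, whereas the regression for $Y$ drops $X$. In the second case both regressions include $X$, whereas the log-linear analysis declares $X$ independent of $(Y,Z)$. Each of these conclusions has posterior probability tending to one. By Theorem 1, other consistent priors can move the region of conflict but cannot remove it.

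\subsection{Two models with six factors}

The simulation in Papathomas (2018) is generated from $YAB+YCD+YE$. Here $\partial Y=\{A,B,C,D,E\}$ is not a term. For the coronary heart disease data analysed there, the leading model of Dellaportas and Forster (1999) is $AC+AD+AE+BC+CE+DE+F$, and $\partial A=\{C,D,E\}$ is not a term. In both illustrations the model was enlarged, by all interactions between the covariates, before credible intervals were compared. Theorem 3(b) shows that, asymptotically and at almost every table of either model, no root-$N$ consistent choice of priors makes an enlargement unnecessary. Theorem 3(a) shows that in the second example it is enough to add $CDE$ and its subsets.

\section{Discussion}

A consistent log-linear analysis can stand in for logistic model selection for one outcome chosen in advance, but not uniformly for two. For credible intervals after selection, the condition to check is that the factors that interact with the outcome form a term of the selected model.

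The two negative results are of different kinds. Consistent analyses must eventually agree on which terms are present at any fixed table, so Theorem 1 describes a lack of uniformity. That consistent selection behaves non-uniformly is well known (Leeb and P\"otscher 2005). This alone does not prevent two analyses from agreeing with each other uniformly, as Theorem 2 shows. In Theorem 3, by contrast, the failure occurs at almost every fixed table of a model that is not collapsible.

Some limits should be noted. The number of cells is fixed. Theorems 3 and 4 assume root-$N$ consistency, and we have not determined how far this can be relaxed. The prior in Theorem 2 establishes existence and was not designed for computation. Finally, priors that depend on the covariate counts are not treated in general. Theorem 1 does persist if the logistic odds are multiplied by data-dependent factors bounded away from zero and infinity, since this affects neither its hypotheses nor its conclusion.

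\section*{Appendix}

{\bf Proof of Theorem 1:} The convexity in Step 1 is the one behind the convex acceptance sections of Matthes and Truax (1967).

\underline{Step 1: Log-convex odds.} Let $\cD$ be the space of real arrays on $I$ whose $XW$ and $YZW$ margins vanish. For $d\in\cD$ with $n+d\ge0$, evaluate each marginal likelihood at the possibly fractional counts $n+d$. By H\"older's inequality, each is log-convex in $d$.

Let $O_Y(d)$ and $O_Z(d)$ be the logistic posterior odds that $X$ is present. When $X$ is absent, the logistic likelihood depends only on the $YZW$ margin. The denominators of these odds are therefore constant in $d$, and $O_Y,O_Z$ are log-convex.

In the log-linear analysis, let $U_1(d),U_2(d),U_3(d)$ be the posterior odds that $X$ is present for $Y$ only, for $Z$ only, and for both, each against $X$ being present for neither. In the last case the likelihood depends only on the $XW$ and $YZW$ margins, so the $U_j$ are log-convex. We have
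\[
\pi_Y^{ll}=\frac{U_1+U_3}{1+U_1+U_2+U_3},\qquad \pi_Z^{ll}=\frac{U_2+U_3}{1+U_1+U_2+U_3}. \tag{A.1}
\]
For large $N$, the hypotheses make all these odds finite, and $O_Y,O_Z$ positive. We add $1/N$ to each $U_j$. This makes them positive, preserves log-convexity, and changes (A.1) by $O(1/N)$. By sufficiency, $U_1$ depends on $d$ only through its $XYW$ margin, and $U_2$ only through its $XZW$ margin.

\underline{Step 2: Two directions.} Choose a level $w_0$ of $W$ at which $Y$ and $Z$ are dependent. Let $\tilde y,\tilde z$ be these variables standardized under $p_0(\cdot\mid w_0)$, with signs chosen so that their correlation $\rho$ lies in $(0,1)$. Put $\zeta(x)=1_{\{x=1\}}-1_{\{x=0\}}$ and
\[
d_Y=\zeta(x)\,p_0(y,z,w)\,\tilde y\,1_{\{w=w_0\}},\qquad d_Z=\zeta(x)\,p_0(y,z,w)\,\tilde z\,1_{\{w=w_0\}} .
\]
Both arrays belong to $\cD$. For small $t\ne0$, under $p_0+td_Z$ the factor $X$ is present for $Z$ and absent for $Y$. The reverse holds under $p_0+td_Y$.

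Since $Y$ is binary, $\E(\tilde z\mid y,w_0)=\rho\tilde y$. Hence $d_Z-\rho d_Y$ has zero $XYW$ margin, and likewise $d_Y-\rho d_Z$ has zero $XZW$ margin. For $e\in\cD$ it follows that
\[
U_1(sd_Y+td_Z+e)=U_1((s+\rho t)d_Y+e),\quad U_2(sd_Y+td_Z+e)=U_2((t+\rho s)d_Z+e). \tag{A.2}
\]

\underline{Step 3: Consequences of consistency.} Let $p'=p_0+d$ be positive, with $d\in\cD$, and let $d_N=Nd+O(\sqrt N)$ be non-random integer points of $\cD$. By Stirling's formula, on each set $|n-Np_0|\le r\sqrt N$, both $\Pr_{p_0}(n)$ and $\Pr_{p'}(n+d_N)$ lie between positive constant multiples of $N^{-(|I|-1)/2}$. Therefore a property that holds for the counts with $p'$-probability tending to one holds for $n+d_N$ with $p_0$-probability tending to one.

The space $\cD$ has an integer basis. A ball in $\cD$ with centre $Nd$ and radius $M\sqrt N$ thus lies in the convex hull of a fixed number of such points $d_N$. Fix a small $t_0>0$, and write $\cB=\{e\in\cD:|e|\le M\sqrt N\}$. Apply consistency at $p_0$, $p_0\pm t_0d_Y$ and $p_0\pm t_0d_Z$, together with convexity. For each fixed $M$, with probability tending to one,
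\[
\begin{array}{ll}
\log U_j\le-M & \mbox{on }\cB,\quad j=1,2,3,\\
\log O_Y\le-M & \mbox{on }\cB+\{td_Z:|t|\le t_0N\},\\
\log O_Z\le-M & \mbox{on }\cB+\{td_Y:|t|\le t_0N\}.
\end{array} \tag{A.3}
\]
Next fix a small $\epsilon>0$, and take integer points $d_N=\epsilon Nd_Y/2+O(1)$ of $\cD$. Consistency gives $O_Y(d_N)\to\infty$ in probability. Now $d_N$ is the midpoint of $\epsilon Nd_Y$ and a point of $\cB$. Arguing in the same way for $Z$, with probability tending to one,
\[
O_Y(\epsilon Nd_Y)>1,\qquad O_Z(\epsilon Nd_Z)>1,\qquad |n-Np_0|\le\epsilon N. \tag{A.4}
\]
By a diagonal argument, (A.3) and (A.4) hold with probability tending to one for some sequences $M=M_N\to\infty$ and $\epsilon=\epsilon_N\to0$.

The rest of the proof is deterministic. It suffices to show that any sequence of tables satisfying (A.3) and (A.4), with $N\to\infty$, has a subsequence along which the conclusion holds.

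\underline{Step 4: The logistic thresholds.} Let $a$ and $a'$ be the smallest positive numbers with $O_Y(ad_Y)=1$ and $O_Z(a'd_Z)=1$. They exist and are $o(N)$. By symmetry, we may pass to a subsequence on which $a\le a'$.

Suppose that $\phi$ is convex, $k\geq 0$, $k\neq1$, and $\phi(e/(1-k))\le-M$. Convexity gives
\[
\begin{array}{ll}
\phi(kd+e)\le k\phi(d)-(1-k)M & \mbox{if }k<1,\\
\phi(kd+e)\ge k\phi(d)+(k-1)M & \mbox{if }k>1.
\end{array} \tag{A.5}
\]
For fixed $\sigma$ and $\tau$, let $[\sigma,\tau]$ denote any point $a(\sigma d_Y+\tau d_Z)+e$ with $e\in\cD$ and $|e|\le(R+1)\sqrt N$. All limits below are uniform in $e$. These points are $o(N)$, so adding them to $n$ leaves the entries positive.

Apply (A.5) to $\log O_Y$, with $d=ad_Y$ and with $a\tau d_Z+e$ in place of $e$. This is allowed by (A.3), because $a=o(N)$ and $M\to\infty$. Treat $\log O_Z$ in the same way, using $O_Z(ad_Z)\le1$. We obtain
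\[
O_Y[\sigma,\tau]\to0\ \ (0\le\sigma<1),\qquad O_Y[\sigma,\tau]\to\infty\ \ (\sigma>1),\qquad O_Z[\sigma,\tau]\to0\ \ (0\le\tau<1). \tag{A.6}
\]

\underline{Step 5: The conflict.} Fix $\sigma_0<1$ such that $u=(1+\rho)\sigma_0>1$. Put $\alpha_1=\log U_1(aud_Y)$ and $\alpha_2=\log U_2(aud_Z)$. After passing to a subsequence, one of three cases holds for all $N$.

{\it Case 1: $\alpha_1\ge\max(\alpha_2,0)$.} Consider $[\sigma_0+\kappa,\sigma_0-\kappa]$, where $\kappa>0$ is small enough for both coordinates to lie in $(0,1)$. Here $\sigma+\rho\tau>u$ and $0<\tau+\rho\sigma<u$. By (A.2) and (A.5), $\log U_1-\alpha_1\to\infty$ and $\log U_2\le\alpha_1$. Hence $U_1/(1+U_2)\to\infty$, and $\pi^{ll}_Y\to1$. But $\pi_Y^{lt}\to0$ by (A.6).

{\it Case 2: $\alpha_2\ge\max(\alpha_1,0)$.} The same argument at $[\sigma_0-\kappa,\sigma_0+\kappa]$ gives $\pi_Z^{ll}\to1$ and $\pi_Z^{lt}\to0$.

{\it Case 3: $\alpha_1<0$ and $\alpha_2<0$.} By (A.2) and (A.5), $U_1$ and $U_2$ tend to zero at $[\sigma,0]$ whenever $1<\sigma<u$. Fix $1<\sigma_1<\sigma_2<\sigma_3<u$. If $U_3(a\sigma_2d_Y)\le1$ along a subsequence, then $U_3[\sigma_1,0]\to0$ by (A.5). At $[\sigma_1,0]$ we then have $\pi^{ll}_Y\to0$ and $\pi_Y^{lt}\to1$. Otherwise $U_3[\sigma_3,0]\to\infty$, and at $[\sigma_3,0]$ we have $\pi_Z^{ll}\to1$ and $\pi_Z^{lt}\to0$.

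In each case the discrepancy tends to one uniformly on a ball of $\cD$ with radius $(R+1)\sqrt N$ and centre $o(N)$. Take $n'-n$ to be an integer point of $\cD$ within $O(1)$ of that centre. $\square$

\vspace{0.2cm}
{\bf Proof of Theorem 2:}

\underline{Step 1: The prior.} Identify a logistic model $M$ with its set of terms containing $Y$, and let $M(\Delta)$ be the logistic model implied by $\Delta$. Let $\overline M$ consist of $M$ and all terms not containing $Y$. Define a prior $\Pi^M$ on $\cM_{\overline M}$ by giving $\beta^Y$ its Normal prior under $M$ and, independently, giving the marginal table of the covariates a uniform prior. This prior has a smooth positive density. Under the equal mixture of the $\Pi^M$, the likelihood and the prior both factorize, so the posterior probability of each $M$ is exactly the logistic one.

For a hierarchical model $\Delta$ and a positive table $p$, fit $\overline{M(\Delta)}$ to $p$ by maximum likelihood. Let $F_\Delta(p)\in\mathbb R^{k(\Delta)}$ be the fitted coefficients of the terms outside $\Delta$. This is a smooth function of the mean parameter of $\overline{M(\Delta)}$, with surjective derivative. Hence $F_\Delta$ is a submersion on $\cM_{\overline M}$ whenever $M\supseteq M(\Delta)$. For $M=M(\Delta)$, its zero set is $\cM_\Delta$.

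For $M\supseteq M(\Delta)$, let $\Pi^{M,\Delta}$ be the measure $\delta_0(F_\Delta)\,\Pi^M$. In local coordinates $(F_\Delta,v)$, it is obtained by evaluating the density of $\Pi^M$ at $F_\Delta=0$ and integrating over $v$. If $k(\Delta)=0$, it is $\Pi^M$. Choose a smooth positive function $\omega$ on the positive tables that is integrable for all of these finitely many measures.

Let $S_\Delta$ be the union of the sets $\cM_{\overline M}$ with $M\not\supseteq M(\Delta)$. Define
\[
\chi_\Delta(p)=\min\{1,\,(N^{1/8}\,\mathrm{dist}(p,S_\Delta)-1)_+\},\qquad r(\Delta)=|I|\dim M(\Delta)+k(\Delta),
\]
with $\chi_\Delta=1$ if $S_\Delta$ is empty. The prior is
\[
\Pi_N\ \propto\ \sum_M\Big\{\Pi^M+\sum_{\Delta:\,M(\Delta)\subseteq M}(\log N)^{r(\Delta)}N^{-k(\Delta)/2}\,\chi_\Delta\,\omega\,\Pi^{M,\Delta}\Big\}. \tag{B.1}
\]
Under the measure in braces, the logistic model of $p$ is almost surely exactly $M$. Indeed, a smaller logistic model that contains $M(\Delta)$ meets $\{F_\Delta=0\}$ in a manifold of lower dimension, and $\chi_\Delta$ vanishes on the others.

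\underline{Step 2: Agreement.} Let $f=n/N$ lie in a compact set of positive tables. All estimates in this step are uniform on that set. Pinsker's inequality gives $p^n\le f^n\exp(-N|p-f|^2/2)$. The right side of (B.1) has total mass at most a power of $\log N$. For large $N$, the integral of $p^n$ under the saturated $\Pi^M$ is at least $f^nN^{-|I|}$. Consequently, tables farther than $N^{-1/2}\log N$ from $f$ have posterior probability $o(1)$, both under $\Pi_N$ and under the mixture of the $\Pi^M$. Call $M$ {\it near} if $\cM_{\overline M}$ contains a table within that distance of $f$. Only near models need to be considered.

For a near $M$, the maximum likelihood fit $f_M\in\cM_{\overline M}$ satisfies $f_M-f=O(N^{-1/2}\log N)$. On $\cM_{\overline M}$ the likelihood is proportional to $\exp\{-N\,\mathrm{KL}(f_M\|p)\}$. Within $N^{-1/2}\log^2N$ of $f_M$, this equals its Gaussian approximation up to a factor $1+O(N^{-1/2}\log^6N)$, in any of finitely many fixed smooth charts. Outside that ball it is smaller than every power of $1/N$.

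Let $M\supseteq M(\Delta)$. The fit $f_M$ preserves the sufficient margins, so $F_\Delta(f_M)=F_\Delta(f)$. In the mean parametrization, the covariance of the Gaussian approximation is $1/N$ times that of the sufficient statistic under $f_M$. The implied covariance of $\sqrt NF_\Delta$ is therefore $C_\Delta(f_M)$, where $C_\Delta(q)$ is the asymptotic covariance of $\sqrt N\{F_\Delta(n/N)-F_\Delta(q)\}$ under sampling from $q$. The matrix function $C_\Delta$ is smooth and non-singular, and does not depend on $M$. Let $\varphi(\cdot\,;C)$ be the centred Normal density with covariance $C$, equal to one in dimension zero. Integrating in the coordinates $(F_\Delta,v)$, and using that $\chi_\Delta$ has Lipschitz constant $N^{1/8}$, we find
\[
N^{-k(\Delta)/2}\,\frac{\int p^n\chi_\Delta\,\omega\,d\Pi^{M,\Delta}}{\int p^n\,d\Pi^M}=J_\Delta(f)+O(N^{-1/4}), \tag{B.2}
\]
where
\[
J_\Delta(f)=\chi_\Delta(f)\,\omega(f)\,\varphi\big(\sqrt NF_\Delta(f);C_\Delta(f)\big).
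\]
This is a form of the Savage--Dickey density ratio (Dickey 1971).

If $M$ is near and $M\not\supseteq M(\Delta)$, then $\chi_\Delta(f)=0$ for large $N$, so $J_\Delta(f)=0$. Hence, for every near $M$, the measure in braces in (B.1) has marginal likelihood
\[
\Big\{1+\sum_{\mathrm{all}\ \Delta}(\log N)^{r(\Delta)}J_\Delta(f)+o(1)\Big\}\int p^n\,d\Pi^M .
\]
Apart from the $o(1)$, the factor in braces is at least one and does not depend on $M$. This proves (b).

\underline{Step 3: Consistency.} Let $\Delta_0$ be the smallest hierarchical model containing $p_0$, and put $M_0=M(\Delta_0)$. By the Laplace approximation, the logistic posterior probability of $M_0$ tends to one (Schwarz 1978; Haughton 1988). By (b), so does its probability under $\Pi_N$. Within $M_0$, the component $\Pi^{M_0}$ has relative weight one, and by (B.2) the component $\Delta$ has relative weight $(\log N)^{r(\Delta)}J_\Delta(f)+o(1)$.

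If $F_\Delta(p_0)\ne0$, this weight tends to zero in probability. If $F_\Delta(p_0)=0$ and $\Delta\neq\Delta_0$, then either $M(\Delta)\subsetneq M_0$, or $M(\Delta)=M_0$ and $\Delta\supsetneq\Delta_0$. In both cases $r(\Delta)<r(\Delta_0)$, and $J_\Delta(f)$ is bounded in probability. Finally, $p_0$ is at positive distance from $S_{\Delta_0}$, and $\sqrt NF_{\Delta_0}(f)$ is bounded in probability. So $J_{\Delta_0}(f)$ is bounded away from zero in probability.

The component $\Delta_0$ therefore dominates, and the posterior concentrates on $\cM_{\Delta_0}$. By Step 2 it also concentrates near $p_0$, which excludes the proper hierarchical submodels of $\Delta_0$. This proves (a). $\square$

\vspace{0.2cm}
Theorems 3 and 4 rest on two lemmas. Let $Q_{N,\xi}$ be the posterior law of $h$ when the standardized data are $\xi$. For a factor $Y$, let $E_Y$ be conditional expectation under $p_0$ given all other factors. It is the orthogonal projection of $H$ onto the functions that do not depend on $Y$. The vector $h-E_Yh$ is a fixed invertible linear function of $\sqrt N(\beta^Y-\beta_0^Y)$, since both determine $h$ precisely up to such functions.

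{\bf Lemma 1:} Suppose that the analysis is root-$N$ consistent at $p_0$. Every subsequence has a further subsequence, and there is a probability measure $Q$ on $H$ with all exponential moments finite, such that $Q_{N,\xi_N}$ converges weakly to
\[
Q_\xi(dh)\propto e^{\ip{\xi}{h}}Q(dh)
\]
whenever $\xi_N\to\xi$. We call $Q$ a {\it local limit}. If the analysis corresponds at $Y$, then $E_Yh$ and $h-E_Yh$ are independent under every $Q_\xi$, for every local limit $Q$.

{\it Proof:} For two data sets of the same size, we have exactly
\[
Q_{N,\xi}(dh)\propto e^{\ip{\xi-\xi'}{h}}\,Q_{N,\xi'}(dh). \tag{C.1}
\]
Given an open ball in $H$, the probability that $\xi$ lies in it tends to some $q>0$. By root-$N$ consistency and Markov's inequality, there are radii $R_k$ such that, for all $N$, the event $Q_{N,\xi}(\|h\|>R_k)>2^{-k}$ has probability at most $q2^{-k-1}$, $k\ge1$. So, for large $N$, there are data $\xi_N$ in the ball whose posteriors form a tight sequence. If the analysis corresponds at $Y$, we can also require that the distance between the two posteriors at $\xi_N$ tends to zero. Call such a sequence {\it good}.

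Fix a good sequence $\xi_N^0$, and let
\[
\nu_N(dh)=e^{-\ip{\xi^0_N}{h}}Q_{N,\xi_N^0}(dh),\qquad Z_N(\xi)=\int e^{\ip{\xi}{h}}\nu_N(dh).
\]
Tightness bounds $Z_N(0)$ away from zero. For any other good sequence $\xi_N$, (C.1) and tightness show that at least half of $Z_N(\xi_N)$ comes from a fixed bounded set of $h$. Thus $Z_N(\xi_N)$ is bounded. Any bounded subset of $H$ lies in the convex hull of points chosen arbitrarily from finitely many suitable balls. By convexity, $Z_N$ is eventually bounded on each bounded set. Hence $\nu_N/Z_N(0)$ is tight and its exponential moments are eventually bounded. Let $Q$ be a subsequential weak limit. Uniform integrability gives the stated convergence.

Suppose now that the analysis corresponds at $Y$, and write $u=h-E_Yh$. The ratio of the conditional probabilities of $Y$ under $p$ and $p_0$ is $\exp\{\ell_N(u)/\sqrt N\}$, where
\[
\ell_N(u)=u-\sqrt N\log E_Ye^{u/\sqrt N}.
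\]
As $E_Yu=0$, we have $\ell_N(u)\to u$ uniformly on compact sets. Take good sequences in any two balls, and pass to a subsequence on which $\xi_N\to\xi$ and $\xi'_N\to\xi'$. The two logistic posteriors of $u$ have a density ratio proportional to $\exp\ip{\xi_N-\xi'_N}{\ell_N(u)}$. They converge weakly to the laws $Q^u_\xi$ and $Q^u_{\xi'}$ of $u$ under $Q_\xi$ and $Q_{\xi'}$. Integrating continuous functions with compact support shows that the constants of proportionality converge, and that
\[
Q^u_\xi(du)\propto e^{\ip{\xi-\xi'}{u}}\,Q^u_{\xi'}(du).
\]
This holds for a dense set of pairs $(\xi,\xi')$, and hence for all pairs by continuity. Take $\xi'=0$ and $\xi$ in the range of $E_Y$. Then $Q^u_\xi=Q^u_0$, so the joint Laplace transform of $E_Yh$ and $u$ under $Q$ factorizes. They are independent under $Q$, and exponential tilting preserves this. $\square$

Let $T$ be $L_\Delta$ modulo constants, and identify $\cM_\Delta$ with $T$ through $\theta=\log p$. Fix a norm $|\cdot|$ on the functions modulo constants, and a countable dense set $T_0\subset T$. The next lemma adapts the translation argument by which points of superefficiency are shown to form a null set (van der Vaart 1998, Chapter 8).

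{\bf Lemma 2:} Every subsequence has a further subsequence with the following property. For almost every $p_0\in\cM_\Delta$ at which the analysis is root-$N$ consistent, there is $K<\infty$ such that each local limit $Q$ at $p_0$, taken from within that subsequence, satisfies
\[
\E\,Q_{\tau+\varepsilon}(|h-\tau|\le K)\ge1/2\qquad\mbox{for all }\tau\in T_0. \tag{C.2}
\]
Here $\varepsilon$ is standard Normal on $H$.

{\it Proof:} For an integer $K$, let $\Theta_K$ be the measurable set of $\theta\in T$ such that $|\theta|\le K$ and
\[
\E_\theta\,\Pi_N\big(|\log p-\theta|\le K/\sqrt N\ \big|\ n\big)\ge1/2\qquad\mbox{for all }N\ge K.
\]
Every point of root-$N$ consistency lies in some $\Theta_K$. Translation is continuous in $L^1$, so $1_{\Theta_K}(\cdot+\tau/\sqrt N)\to1_{\Theta_K}$ in $L^1$. Choose a subsequence along which this convergence holds almost everywhere, for all $K$ and all $\tau\in T_0$.

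For almost every $\theta=\log p_0$ in $\Theta_K$, and each $\tau\in T_0$, the point $\theta+\tau/\sqrt N$ then lies in $\Theta_K$ eventually. Under sampling from that point, $\E\,Q_{N,\xi}(|h-\tau|\le K)\ge1/2$, where $h$ and $\xi$ are still standardized at $p_0$. Under the same sampling, $\xi$ converges in law to $\tau+\varepsilon$. Represent this convergence as almost sure. Lemma 1, the portmanteau theorem for closed sets and the reverse Fatou lemma give (C.2). $\square$

\vspace{0.2cm}
{\bf Proof of Theorem 3:}

\underline{Part (a).} For almost every $p_0\in\cM_\Delta$, the smallest hierarchical model containing $p_0$ is $\Delta$. By the Laplace approximation, the posterior weight of the component $\Delta$ then tends to one. Let $P_T$ be the orthogonal projection of $H$ onto $T$. The Bernstein--von Mises theorem (van der Vaart 1998, Theorem 10.1) shows that the total variation distance between the posterior of $h$ and $N(P_T\xi,P_T)$ tends to zero in probability. This gives root-$N$ consistency.

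Give the implied logistic model a continuous positive prior density. Its likelihood is that of the model in which the covariate distribution is fixed at the true one, and the tangent space of that model is $T'=(\mathrm{Id}-E_Y)T$. The logistic posterior of $h-E_Yh$ is therefore asymptotically $N(P_{T'}\xi,P_{T'})$. If $\partial Y\in\Delta$, then $E_YT\subseteq T$, because $E_Y$ maps each term containing $Y$ to a function of $\partial Y$ and fixes the other terms. So $E_Y$ commutes with $P_T$, and $(\mathrm{Id}-E_Y)P_T=P_{T'}$. The two Normal laws of $h-E_Yh$ coincide.

\underline{A contrast that vanishes on the model.} From now on, $\partial Y\notin\Delta$. For a function $\phi$ on $I$, let
\[
\gamma(\phi)=\sum_{B\subseteq\partial Y}(-1)^{|\partial Y\setminus B|}\phi(1_B),
\]
where $1_B$ is the cell with level one on $B$ and level zero elsewhere. The functional $\gamma$ vanishes on every function that fails to depend on some factor of $\partial Y$. In particular, it vanishes on $T$. Let $f\in T$ be the centred indicator of $Y=1$. We claim that
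\[
\gamma(E_Yf)\ne0\qquad\mbox{for almost every }p_0\in\cM_\Delta. \tag{C.3}
\]
The left side is real analytic in the parameters of $p_0$. The model contains tables at which the logit of $Y$ is $s+t\sum_{V\in\partial Y}1_{\{i_V=1\}}$, for any $s$ and $t$. At such a table, $\gamma(E_Yf)$ is the finite difference of the logistic function at $s$, with step $t$ and order $|\partial Y|$. This is not identically zero, since the logistic function is not a polynomial. The zero set of a non-zero analytic function is null, which proves (C.3).

\underline{Part (b).} Fix a subsequence from Lemma 2. Suppose that the three properties hold at a table $p_0$ outside the null sets of that lemma and of (C.3). Let $Q$ be a local limit from within the subsequence. Since the analysis selects $\Delta$, there is a bounded sequence of data with $Q_{N,\xi_N}(T)\to1$. The set $T$ is closed, and the $Q_\xi$ are mutually absolutely continuous, so $Q(T)=1$.

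By (C.2), the support of $Q$ comes within $K$ of every point of $T_0$. Its affine hull is therefore $T$. By Lemma 1, the support is the sum of a subset of the range of $E_Y$ and a subset of its kernel. The span of differences of support points is thus invariant under $E_Y$. Hence $E_YT\subseteq T$ and $\gamma(E_Yf)=0$, contrary to (C.3).

\underline{Part (c).} Start from any subsequence, refine it by Lemma 2, and take $p_0\in\Theta$ outside the same null sets. Let $Q$ be a local limit from within the refined subsequence, and put $\psi(\xi)=\log\int e^{\ip{\xi}{h}}Q(dh)$. The Hessian $\psi''(\xi)$ is the covariance operator of $Q_\xi$. By Lemma 1, it commutes with $E_Y$ and $E_Z$.

We first extract a Normal component, in the spirit of Ghurye and Olkin (1962). The algebra is that of the centre of a cubic form (Harrison 1975). Differentiating the commutation relations shows that $E_Y$ and $E_Z$ can each be moved between the arguments of the symmetric trilinear form $\psi'''$. Therefore
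\[
\psi'''(E_YE_Zh_1,h_2,h_3)=\psi'''(h_1,E_Yh_2,E_Zh_3)=\psi'''(E_ZE_Yh_1,h_2,h_3).
\]
Let $D=E_YE_Z-E_ZE_Y$, and let $G$ be its range. We have shown that $\psi'''$ vanishes when one argument is in $G$. As $D$ is antisymmetric, $G^\perp=\ker D$. The Hessian commutes with $D$, so it preserves $G$ and $G^\perp$. Hence $\psi$ is the sum of a quadratic function on $G$ and a function on $G^\perp$. Write $h=h_G+h_\perp$ for the orthogonal decomposition. Under $Q_\xi$, the two components are independent, and
\[
h_G\sim N(b+\Gamma\xi_G,\Gamma)
\]
for a fixed $b\in G$ and a fixed covariance operator $\Gamma$ on $G$.

The identities $E_YD=D(\mathrm{Id}-E_Y)$ and $E_ZD=D(\mathrm{Id}-E_Z)$ show that $E_Y$ and $E_Z$ preserve $G$, and hence $G^\perp$. On $G$ they commute with $\Gamma$.

In (C.2), the law of $h_G-\tau_G$, averaged over $\varepsilon$, is Normal with mean $b+(\Gamma-\mathrm{Id})\tau_G$ and a covariance that does not depend on $\tau$. This mean must be bounded over $T_0$. So $\Gamma\tau_G=\tau_G$ for all $\tau\in T$. In particular $\Gamma f_G=f_G$, and $v=E_Yf_G$ satisfies $\Gamma v=v$.

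Since $E_Zf=f$, we have $E_Zf_\perp=f_\perp$. As $Df_\perp=0$,
\[
E_Yf_\perp=E_YE_Zf_\perp=E_ZE_Yf_\perp .
\]
This function does not depend on $Z\in\partial Y$, so $\gamma(E_Yf_\perp)=0$. By (C.3), $\gamma(v)=\gamma(E_Yf)\ne0$. Thus $\gamma$ does not vanish on the range of $\Gamma$, and $\gamma(h_G)$ is Normal with positive variance. It is independent of $\gamma(h_\perp)$, so $\gamma(h)$ has no atoms. Hence $Q_\xi(T)=0$ for every $\xi$.

This holds for every local limit from within the refined subsequence. By Lemma 1 and the portmanteau theorem, $Q_{N,\xi}(T)\to0$ along that subsequence, uniformly for bounded $\xi$. Since $\xi$ is bounded in probability, $\E_{p_0}\Pi_N(\cM_\Delta\mid n)\to0$ along it, for almost every $p_0\in\Theta$. Dominated convergence gives the claim along the refined subsequence. The initial subsequence was arbitrary, so the claim holds for the whole sequence. $\square$

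\vspace{0.2cm}
{\bf Proof of Theorem 4:}

\underline{Part (a).} Each $\ip{t_A}{t_B}$ is real analytic on $\cM_\Delta$. If it is non-zero at one table of the model, it is non-zero at almost every table. We exhibit enough such pairs to connect the graph.

Let $Y,Z$ be adjacent, and let $C\subseteq\cP\setminus\{Y,Z\}$. Take $\lambda^{YZ}=1$, with all other free parameters zero. Then $C$ is independent of $(Y,Z)$, and
\[
\ip{t_{C\cup\{Y\}}}{t_{C\cup\{Z\}}}=\|t_C\|^2\ip{t_{\{Y\}}}{t_{\{Z\}}}\ne0 .
\]
The transpositions along the edges of a connected graph generate all permutations. These pairs therefore connect all subsets of a given size.

If $P\ge3$, some factor $Y$ has two neighbours $X$ and $Z$. Take $\lambda^{XY}=\lambda^{YZ}=1$, with all other free parameters zero. For $C\subseteq\cP\setminus\{X,Y,Z\}$, and with $L$ the logistic function,
\[
\ip{t_{C\cup\{X,Z\}}}{t_{C\cup\{Y\}}}=-\|t_C\|^2\,\frac{L(2)-2L(1)+L(0)}{p_0(Y=0)\,p_0(Y=1)} .
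\]
This is non-zero, because $L$ is strictly concave on $[0,\infty)$. These pairs connect each size $k$ to size $k+1$, for $1\le k\le P-2$.

\underline{Part (b).} If $\phi$ depends only on $i_A$, then $\ip{t_A}{\phi}$ is the alternating sum of its values. So $t_A$ spans the one-dimensional space of functions of $i_A$ that are orthogonal to all functions of proper subsets of $A$. By induction on $|A|$, the $t_A$ with $\emptyset\ne A\ne\cP$ span $H_m$. The function $t_\cP$ spans the orthogonal complement of $H_m$ in $H$.

Let $Q$ be a local limit, with cumulant function $\psi$. By Lemma 1, the self-adjoint operator $\psi''(\xi)$ preserves the range of $E_V$ for every factor $V$. It therefore preserves intersections, sums and orthogonal complements of these ranges. Hence each $t_A$ with $A\neq\emptyset$ is an eigenvector. Eigenvectors that are not orthogonal share an eigenvalue. By irreducibility, $\psi''(\xi)=c(\xi)\,\mathrm{Id}$ on $H_m$.

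If $e\in H_m$ is a unit vector and $e'\in H$ is orthogonal to $e$, then $\ip{\psi''e}{e'}$ vanishes identically. Therefore
\[
\partial_{e'}c=\psi'''(e,e,e')=\partial_e\ip{\psi''e}{e'}=0 .
\]
Since $\dim H_m=2^P-2\ge2$, such directions $e'$ span $H$, and $c$ is constant. It follows that
\[
\psi(\xi)=\ip{b}{\xi_m}+\frac c2\|\xi_m\|^2+\psi_1(\xi-\xi_m)
\]
for some $b\in H_m$ and some function $\psi_1$. Under $Q_\xi$, the law of $h_m$ is thus $N(b+c\,\xi_m,c\,\mathrm{Id})$, and Lemma 1 completes the proof. $\square$

\section*{References}

\begin{list}{}{\setlength{\itemsep}{0cm}\setlength{\parsep}{0.05cm}\setlength{\leftmargin}{0.5cm}\setlength{\itemindent}{-0.5cm}}

\item Agresti A (2002) Categorical data analysis, 2nd edn. Wiley, Hoboken

\item Asmussen S, Edwards D (1983) Collapsibility and response variables in contingency tables. Biometrika 70:567--578

\item Byrne SPJ, Dawid AP (2014) Retrospective-prospective symmetry in the likelihood and Bayesian analysis of case-control studies. Biometrika 101:189--204

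\item Dawid AP, Lauritzen SL (1993) Hyper Markov laws in the statistical analysis of decomposable graphical models. Ann Stat 21:1272--1317

\item Dellaportas P, Forster JJ (1999) Markov chain Monte Carlo model determination for hierarchical and graphical log-linear models. Biometrika 86:615--633

\item Dickey JM (1971) The weighted likelihood ratio, linear hypotheses on normal location parameters. Ann Math Stat 42:204--223

\item Geiger D, Heckerman D (1997) A characterization of the Dirichlet distribution through global and local parameter independence. Ann Stat 25:1344--1369

\item Ghurye SG, Olkin I (1962) A characterization of the multivariate normal distribution. Ann Math Stat 33:533--541

\item Harrison DK (1975) A Grothendieck ring of higher degree forms. J Algebra 35:123--138

\item Haughton DMA (1988) On the choice of a model to fit data from an exponential family. Ann Stat 16:342--355

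\item Jing W, Papathomas M (2020) On the correspondence of deviances and maximum-likelihood and interval estimates from log-linear to logistic regression modelling. R Soc Open Sci 7:191483. arXiv:1711.10440

\item Leeb H, P\"otscher BM (2005) Model selection and inference: facts and fiction. Econometric Theory 21:21--59

\item Massam H, Weso{\l}owski J (2016) A new prior for discrete DAG models with a restricted set of directions. Ann Stat 44:1010--1037

\item Matthes TK, Truax DR (1967) Tests of composite hypotheses for the multivariate exponential family. Ann Math Stat 38:681--697

\item Papathomas M (2018) On the correspondence from Bayesian log-linear modelling to logistic regression modelling with $g$-priors. Test 27:197--220. arXiv:1409.3795

\item Rusakov D, Geiger D (2001) On parameter priors for discrete DAG models. In: Proceedings of the Eighth International Workshop on Artificial Intelligence and Statistics, PMLR R3:259--264

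\item Schwarz G (1978) Estimating the dimension of a model. Ann Stat 6:461--464

\item Seaman SR, Richardson S (2004) Equivalence of prospective and retrospective models in the Bayesian analysis of case-control studies. Biometrika 91:15--25

\item van der Vaart AW (1998) Asymptotic statistics. Cambridge University Press, Cambridge

\end{list}

\end{document}
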